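# Distributed Nash equilibrium seeking on interference graphs: The optimal gossip rate for non-resonant games is a network coding capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast players can approach a Nash equilibrium (NE) by gossiping finite packets when each cost function depends on only some of the actions. We consider convex games with scalar actions, a continuously differentiable pseudo-gradient and an interior NE. The Jacobian at the NE is assumed to be non-resonant, a Diophantine condition that almost every Jacobian satisfies. Local computation and shared randomness are free. For every interference graph and every strongly connected communication graph, the best asymptotic convergence exponent that can be guaranteed on this class equals a network coding capacity: that of sending one message from each player to the players it affects. The algorithm rests on interference alignment, and the matching bound holds for all algorithms. Non-resonance cannot be dropped. On a three-player ring, a family of strongly monotone quadratic games loses at least one seventh of the capacity.

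*Keywords:* Distributed algorithms; Noncooperative games; Interference graph; Network coding

## 1. Introduction

A player in a networked game often cannot observe the actions that enter its cost. Salehisadaghiani and Pavel (2016) showed that a NE can still be found if every player keeps an estimate of every action and gossips these estimates with its neighbors. They closed by asking how unnecessary exchanges could be avoided when costs do not depend on all the actions. That question involves two graphs. An *interference graph* records who affects whom, and a *communication graph* records who can talk to whom.

Our aim is to find how much exchange is necessary for an arbitrary pair of such graphs. A natural benchmark is the task in which each player already knows its equilibrium action and only has to announce it to the players it affects. NE seeking could be much harder than this task, since each equilibrium action depends on the costs of distant players through all the cycles of the interference graph. It could also be easier, since a player is only required to find its own action. We show that, for non-resonant games, the two tasks have the same worst-case rate.

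**Literature review.** Gossip algorithms were developed for aggregative games by Koshal, Nedić, and Shanbhag (2016) and for general games by Salehisadaghiani and Pavel (2016). In Salehisadaghiani and Pavel (2018), players estimate only the actions that affect them, under a condition linking the two graphs. Bianchi and Grammatico (2022) relax that condition by assigning copies of the actions to relays. Fast geometric rates are obtained in Tatarenko and Nedić (2025). These works exchange real numbers, and their rate bounds depend on the conditioning of the game.

For digital links, Chen, Ma, Liang, and Li (2022) bound the bandwidth that suffices for a given exponential rate. Ren, Jiang, Wang, Liu, and Ding (2026) obtain linear convergence with packets of logarithmic length. Nekouei, Nair, Alpcan, and Evans (2017) prove lower bounds in terms of total channel capacity when players communicate with system nodes. Bit complexity for convex optimization goes back to Tsitsiklis and Luo (1987). None of these works identifies the optimal exponent for a given pair of graphs.

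Our benchmark is a network coding problem (Ahlswede, Cai, Li, & Yeung, 2000; Harvey, Kleinberg, & Lehman, 2006). Writing a real number as an integer combination of monomials is the idea of real interference alignment (Motahari, Oveis-Gharan, Maddah-Ali, & Khandani, 2014), which builds on Cadambe and Jafar (2008). The closest precedent for our linear solver is the cooperation alignment of Ntranos, Maddah-Ali, and Caire (2015), in which three wireless receivers resolve such coefficients layer by layer. A loss at rational channel gains was found by Etkin and Ordentlich (2009).

**Contributions.** Let $C$ be the capacity of the announcement task. All results concern scalar actions, $C^1$ pseudo-gradients, interior equilibria and strongly connected networks. Local computation and shared randomness are free.

1. For each $R<C$ we give a gossip algorithm, using no global clock, that asymptotically gains $R$ bits of accuracy per tick on every non-resonant game (Theorem 2). Monotonicity is not needed. The main step solves a non-resonant sparse linear system with asymptotically the communication of one announcement, whatever its condition number (Theorem 1).
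2. No algorithm guarantees more than $C$, even on strongly monotone non-resonant games (Theorem 4). The reason is that estimates are unavoidable. On suitable random games, any algorithm lets each player locate the actions that affect it, up to a short list (Theorem 3).
3. The Diophantine condition reflects a real obstruction. For quadratic games on a three-player ring, the rate $C$ can be approached for almost every coupling coefficient. When the coefficient equals one, no algorithm guarantees more than $6C/7$ (Theorem 5).

These are statements about asymptotic exponents. The algorithm uses long blocks and a finite initial search, and we do not bound its transient.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 establishes its rate, and Section 5 proves the bounds for arbitrary algorithms. Section 6 contains examples and Section 7 concludes.

### 1.1. Notation

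Logarithms are to base 2. For $S\subset V$, $x_S$ is the corresponding subvector of $x$. Row $i$ of a matrix $A$ is $A_i$. For a polynomial $P$, $\|P\|$ is the largest absolute value of a coefficient and $P^{(d)}$ is the homogeneous part of degree $d$.

## 2. Problem statement

Each player $i\in V=\{1,\dots,N\}$ chooses $x_i\in[0,1]$ and has a private cost $J_i$ on $\Omega=[0,1]^N$. The directed interference graph $G_I$, assumed to have at least one edge, specifies the set $N_I(i)$ of other players whose actions may enter $J_i$. We write
$$\bar N_I(i)=N_I(i)\cup\{i\},\qquad N_I(S)=\Big(\bigcup_{i\in S}N_I(i)\Big)\setminus S .$$

**Assumption 1.** For every $i$, $J_i$ depends only on $x_{\bar N_I(i)}$ and is convex in $x_i$, and $F_i=\nabla_{x_i}J_i$ is continuously differentiable on $\Omega$.

We identify a game with its pseudo-gradient $F$ and give the set of games the $C^1$ topology. An interior point $x^*$ is a NE exactly when $F(x^*)=0$. A game is strongly monotone if $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ on $\Omega$ for some $\mu>0$.

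At each tick $k$, independently of the past, one pair $\{i,j\}$ becomes active, with probability $p_{ij}=p_{ji}$. Player $i$ then sends a packet of $b_{ij}\ge0$ bits to $j$, and $j$ sends $b_{ji}$ bits to $i$. The capacity from $i$ to $j$ is $c_{ij}=p_{ij}b_{ij}$. The communication graph $G_C$ has a link $(i,j)$ whenever $c_{ij}>0$.

**Assumption 2.** $G_C$ is strongly connected.

Both assumptions are in force throughout.

An *algorithm* is a collection of Borel rules. They determine player $i$'s packets and its action $x_i(k)$ from $F_i$, a shared random seed and the player's earlier exchanges. The rules may depend on $G_I$, $(p_{ij})$ and $(b_{ij})$. In Section 5 we also let every player know the whole activation sequence.

**Definition 1.** An algorithm has *rate* $R$ on a game if almost surely (a.s.) there is a NE $x^*$ with
$$\liminf_{k\to\infty}-\frac1k\log\|x(k)-x^*\|\ge R .$$
For a class $\mathcal G$ of games, $R^*(\mathcal G)$ is the supremum of the $R$ for which a single algorithm has rate $R$ on every game in $\mathcal G$.

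The benchmark involves no game. Give each player $j$ an independent uniform message $W_j\in\{0,1\}^n$. A *code* is a fixed finite sequence of one-bit transmissions over links of $G_C$. Each bit is a function of the sender's message and the bits it has already received. At the end, each player $i$ guesses $(W_j)_{j\in N_I(i)}$, and the code errs if any guess is wrong. Let $n_{ij}$ be the number of transmissions over $(i,j)$.

**Definition 2.** The *announcement capacity* $C$ is the supremum of the $R$ such that, for every $\eta>0$, some code has error probability at most $\eta$ and satisfies $n_{ij}\le c_{ij}n/R$ on all links.

Assumption 2 gives $C>0$. With $c(S)$ the total capacity of the links entering $S$, the *cut bound* is
$$\bar C=\min_{S:\,N_I(S)\ne\emptyset}\frac{c(S)}{|N_I(S)|}.\tag{1}$$

We now define non-resonance. For a given number $\kappa\ge1$ of variables, let $M_m=\binom{m+\kappa}{\kappa}$ be the number of monomials of degree at most $m$. Call $\zeta\in\mathbb R^\kappa$ *Diophantine* if for every $m\ge1$ there is $\gamma>0$ such that
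$$|P(\zeta)|\ge\gamma\|P\|^{-M_m}\tag{2}$$
for all nonzero integer polynomials $P$ of degree at most $m$.

**Lemma 1** (Kleinbock & Margulis, 1998, Theorem A, applied to the monomials). *For each $m\ge1$ and $\epsilon>0$ and almost every $\zeta\in\mathbb R^\kappa$, only finitely many nonzero integer polynomials of degree at most $m$ satisfy $|P(\zeta)|\le\|P\|^{-(M_m-1)-\epsilon}$.*

Take $\epsilon=1$ and discard the zero sets of all nonzero integer polynomials. It follows that almost every $\zeta$ is Diophantine.

**Definition 3.** A nonsingular matrix $A$ with positive diagonal is *non-resonant* if there is a Diophantine vector $\zeta$ such that each slope $-A_{ij}/A_{ii}$, $i\ne j$, is the value at $\zeta$ of an integer polynomial with zero constant term. A game is non-resonant if it has an interior NE $x^*$ at which the Jacobian $DF(x^*)$ is non-resonant. The class of these games is $\mathcal N$.

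Among matrices with positive diagonal and any prescribed off-diagonal zeros, almost every one is non-resonant: let $\zeta$ list the remaining slopes. The same holds among symmetric matrices, with $\zeta$ listing the $1/A_{ii}$ and the free entries above the diagonal. Every positive diagonal matrix is non-resonant.

## 3. Asynchronous gossip-based algorithm

The algorithm is built from two communication procedures.

**Lemma 2.** *Let each player hold a string of $n\ge1$ bits. The following procedures can be carried out without a global clock.*

(i) *A* broadcast *delivers all strings to all players without error. Its mean duration is at most $K_0n$, where $K_0$ depends only on the network.*

(ii) *Given $0<R<C$ and $\eta>0$, for all large $n$ there is an* announcement *of mean duration at most $n/R$. Whatever the strings, with probability at least $1-\eta$ over fresh shared randomness, every player $i$ obtains the strings of $N_I(i)$.*

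*A fixed sequence of procedures is completed by all players within the sum of their durations, and these durations are independent.*

**Proof.** See Appendix A.

A *solver* for a matrix $A$, with parameters $\theta\in(0,1/2]$ and $K>0$, is a finite sequence of announcements and broadcasts of fixed lengths. Player $i$ starts with a number $r_i\in[-1,1]$ and ends with a value in $[-K,K]$ for each $j\in\bar N_I(i)$. If no announcement fails, these values must be the coordinates of one vector $v$, determined by $r$, with
$$\|Av-r\|_\infty\le\theta/2.\tag{3}$$

A *scheme* consists of a matrix $A$, a solver for it, a hash length $h$, a point $x^0$ and a number $\rho>0$. The box $X=\{x:\|x-x^0\|_\infty\le2K\rho\}$ must lie in the interior of $\Omega$. Player $i$ *accepts* the scheme if
$$|F_i(x^0)|<\rho,\qquad\max_{x\in X}\|\nabla F_i(x)^T-A_i\|_1<\frac{\theta}{2K}.\tag{4}$$
This test uses only the player's own cost. The algorithm is specified by a countable list of schemes, which does not depend on the game and is chosen in Section 4.2.

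1–***Initialization Step***

The players go through the list, broadcasting one bit each per scheme, and adopt the first scheme that all accept. Player $i$ sets $x^i_j=x^0_j$ for $j\in\bar N_I(i)$ and creates an empty stack. Steps 2–4 then form one *iteration* and are repeated forever.

2–***Gossiping Step***

Let $t$ be the height of the stack. Player $i$ takes $r_i$ to be the projection of $F_i(x^i)/(\rho\theta^t)$ onto $[-1,1]$, and the players run the solver.

3–***Local Step***

Using its outputs, player $i$ updates
$$x^i_j\leftarrow x^i_j-\rho\theta^tv_j,\qquad j\in\bar N_I(i).\tag{5}$$
It pushes onto the stack a *stage*, which records this update and the strings it announced and received.

4–***Checking Step***

Each player broadcasts an $h$-bit hash of all the strings it announced in the stages now on its stack. The hash is a fresh shared uniformly random linear map over $\mathbb F_2$. Each player $i$ compares the hashes from $N_I(i)$ with those of its own copies and broadcasts whether it found a mismatch. If anyone did, all players undo and remove the top two stages, or the only stage if there is just one. Player $i$ then plays $x^i_i$.

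Step 4 is the rewinding device of interactive coding (Schulman, 1992). Broadcasts are error-free, so all stacks have the same height after each iteration. Since $\sum_tK\rho\theta^t\le2K\rho$, every estimate stays in the corresponding projection of $X$.

## 4. Convergence at every rate below capacity

We first construct a solver and then analyze the actions.

### 4.1. Solving the linearized game by alignment

Substituting neighbors' values into one another's equations does not terminate when $G_I$ has cycles, and it may diverge. We therefore substitute formal polynomials. Multiplication by a slope raises the degree, so each coefficient depends only on coefficients of lower degree and is sent only once. Truncation leaves a remainder that may be numerically large. However, it is described by a vanishing fraction of the coefficients, so it is cheap to broadcast.

**Theorem 1.** *Let $A$ be non-resonant, with $A_{ij}=0$ for $j\notin\bar N_I(i)$. Let $0<R<C$ and $\eta>0$. Then $A$ has solvers with arbitrarily small $\theta$, failure probability at most $\eta$, and mean duration at most $\log(1/\theta)/R$.*

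**Proof.** Let $D$ be the diagonal part of $A$ and let $B=I-D^{-1}A$. Then $B=\mathbf B(\zeta)$, where $\zeta$ is Diophantine and $\mathbf B$ is a matrix of integer polynomials with zero constant terms. We may take $\mathbf B_{ij}=0$ unless $j\in N_I(i)$. Let $d_0\ge1$ bound the degrees of its entries.

Fix $m>d_0$, write $M=M_m$, and take $\gamma$ from (2). For a large integer $Q$, put $\epsilon=\gamma Q^{-M}$. Implied constants below do not depend on $Q$.

*Encoding.* Evaluate at $\zeta$ all polynomials of degree at most $m$ with coefficients in $\{0,\dots,Q-1\}$. By (2), this gives $Q^M$ points at mutual distance at least $\epsilon$. They all lie within $O(Q)$ of the origin. The union $Z$ of the half-open intervals of length $\epsilon$ starting at these points has measure $\gamma$.

We use the covering argument of Ruzsa (1999). Let $\mathcal I=[-\|D^{-1}\|_\infty,\|D^{-1}\|_\infty]$. Choose a maximal set $\mathcal T\subset\mathcal I$ for which the translates $\omega+Z$, $\omega\in\mathcal T$, are disjoint. Comparing measures gives $|\mathcal T|=O(Q)$. By maximality, $y+Z$ meets one of these translates for every $y\in\mathcal I$. Hence player $i$ can choose $\omega_i\in\mathcal T$ and an integer polynomial $P_i$, with degree at most $m$ and $\|P_i\|\le Q$, such that
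$$|r_i/A_{ii}-\omega_i-P_i(\zeta)|<\epsilon.\tag{6}$$

*Substitution.* For $d=0,1,\dots,m$ in turn, player $i$ computes
$$Y_i^{(d)}=P_i^{(d)}+\sum_{j\in N_I(i)}\ \sum_{e=1}^{\min(d,d_0)}\mathbf B_{ij}^{(e)}\,Y_j^{(d-e)}\tag{7}$$
and announces its coefficients. The right-hand side involves only its own data and earlier announcements from $N_I(i)$. By induction on $d$, all coefficients are integers of size $O(Q)$. The $m+1$ announcements therefore have total length $M\log Q+O(1)$ per player, and each has length at least $\log Q$.

*Correction.* Put $Y=\sum_{d\le m}Y^{(d)}$, and let $\Gamma$ be the part of $\mathbf BY$ of degree greater than $m$. Summing (7) gives
$$(I-\mathbf B)Y=P-\Gamma.\tag{8}$$
The vector $\Gamma$ depends only on the layers $Y^{(d)}$ with $d>m-d_0$. Each player broadcasts its part of these layers together with $\omega_i$. This takes $\lambda_mM\log Q+O(1)$ bits, where
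$$\lambda_m=\frac{M_m-M_{m-d_0}+1}{M_m}.$$
Since $M_m$ is a nonconstant polynomial in $m$, $\lambda_m\to0$ as $m\to\infty$. Define
$$v=Y(\zeta)+(I-B)^{-1}\big(\omega+\Gamma(\zeta)\big).$$
Everyone knows the second term, and player $i$ knows $Y_j$ for $j\in\bar N_I(i)$. So player $i$ can compute the coordinates it needs.

By (8), $(I-B)v=P(\zeta)+\omega$. Then (6) gives (3) with $\theta=2\|D\|_\infty\epsilon$. For large $Q$ we have $\theta\le1/2$ and $\|v\|_\infty\le K:=2\|A^{-1}\|_\infty$. If a failed announcement pushes a coefficient or an output outside its range, that value is truncated.

*Duration.* Choose $R_1\in(R,C)$ and apply Lemma 2(ii) with rate $R_1$ and failure probability $\eta/(m+1)$. For large $Q$ the mean duration is at most
$$(1/R_1+K_0\lambda_m)\,M\log Q+O(1),$$
whereas $\log(1/\theta)=M\log Q+O(1)$. Choose $m$ with $1/R_1+K_0\lambda_m<1/R$, and then take $Q$ large. ∎

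### 4.2. Convergence of the actions

**Theorem 2.** *For every $0<R<C$, the list of schemes can be chosen so that the algorithm of Section 3 has rate $R$ on every game in $\mathcal N$.*

**Proof.** Choose $\eta>0$ with $R<(1-4\eta)C$, and let $h=\lceil\log(1/\eta)\rceil$. Call a scheme with this hash length *efficient* if its solver fails with probability at most $\eta$ and the mean duration $\tau$ of an iteration satisfies
$$(1-4\eta)\log(1/\theta)\ge R\tau.\tag{9}$$

Let $F\in\mathcal N$ have the non-resonant NE $x^*$, and put $A=DF(x^*)$. The duration of Step 4 does not depend on $\theta$. Theorem 1, applied at a rate between $R/(1-4\eta)$ and $C$, therefore gives a solver for $A$ satisfying (9). With $x^0=x^*$ and $\rho$ small, (4) holds for all players. So in every game of $\mathcal N$ some efficient scheme is accepted by all.

Acceptance is an open condition, and the space of games is a separable metric space. Hence countably many efficient schemes cover $\mathcal N$. We take these as the list, so that Step 1 terminates. Fix a game and the scheme adopted for it.

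Suppose first that no announcement fails. The estimates are then coordinates of a common deterministic sequence $x[t]$, with $x[0]=x^0$. We claim that $\|F(x[t])\|_\infty\le\rho\theta^t$. This holds at $t=0$ by (4). If it holds at $t$, the projection in Step 2 has no effect. The mean value theorem and (3)–(5) then give
$$\|F(x[t+1])\|_\infty\le\rho\theta^t\Big(\|r-Av\|_\infty+\frac{\theta}{2K}\|v\|_\infty\Big)\le\rho\theta^{t+1}.$$
Thus $x[t]$ converges to a zero $x^\infty\in X$ of $F$, which is a NE, and $\|x[t]-x^\infty\|_\infty\le2K\rho\theta^t$.

Now allow failures. Let $g$ be the number of stages below the lowest failed stage on the stack, or the full height if there is none. Let $f$ be the number of remaining stages. The first $g$ stages reproduce the sequence above, so every action satisfies
$$|x_i-x_i^\infty|\le4K\rho\theta^g.\tag{10}$$

Call an iteration *bad* if its solver fails or a discrepancy escapes the check. Given the past, this has probability at most $\eta+2^{-h}\le2\eta$. An iteration that is not bad raises $g$ by one when $f=0$, and lowers $f$ by one when $f>0$. A bad iteration lowers $g-f$ by at most one. By the strong law for bounded martingale differences, the value $g_n$ after $n$ iterations satisfies $\liminf g_n/n\ge1-4\eta$ a.s.

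By Lemma 2 and the strong law, a.s. every player has completed at least $(1-o(1))k/\tau$ iterations by tick $k$. The result follows from (9) and (10). ∎

## 5. Rate bounds for arbitrary algorithms

An arbitrary algorithm need not keep estimates of other players' actions. We show that such estimates can be extracted from it, and we use them to build a code.

### 5.1. Necessity of estimates

Let $\mathcal U$ be a nonempty open set of strongly monotone games with interior NE. It contains a game $F^0$ that equals $A(x-x^0)$ near its NE $x^0$, with $A$ non-resonant. To see this, take any $F\in\mathcal U$, with NE $x^0$, and a non-resonant $A$ that is close to $DF(x^0)$ and respects $G_I$. Replace $F_i$ by $F_i+\chi_i\,(A_i(x-x^0)-F_i)$, where $\chi_i$ is a rescaled smooth cutoff around $x^0$ in the variables $x_{\bar N_I(i)}$. As the support shrinks, the $C^1$ norm of the change is $O(\|A-DF(x^0)\|)+o(1)$.

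We perturb $F^0$ at a sequence of scales. Put
$$h_s=2^{-s^2},\qquad a_s=4^{-s}h_s .$$
A *level-$s$ cell* is a cube of the grid of side $h_s$. For each level-$s$ cell $u$ of $[0,1]^{N_I(i)}$, choose a smooth function $\varphi_{s,u}$ with values in $[0,1]$ and support inside $u$. We require it to equal 1 at points of $u$ at distance at least $2^{-s}h_s$ from the boundary, and to have gradient $O(2^s/h_s)$.

Let the $w_i$ be uniform on $[0,\delta]$ and the $\xi_{i,s}(u)$ be uniform bits, all independent. We call $\xi_{i,s}$ a *table*. Define
$$F_i(x)=F^0_i(x)-w_i-\sum_{s\ge s_0}a_s\sum_u\xi_{i,s}(u)\,\varphi_{s,u}(x_{N_I(i)}),\tag{11}$$
omitting the sum when $N_I(i)$ is empty. Let $F^{<s}$ be obtained by keeping only the levels below $s$. Let $x^*$ and $y^s$ be the equilibria of $F$ and $F^{<s}$.

**Lemma 3.** *Fix a small enough $\delta>0$. For every $\eta>0$, the following hold when $s_0$ is large enough.*

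(i) *$F$ and all $F^{<s}$ belong to $\mathcal U$ and have a common Lipschitz constant.*

(ii) *For every $S\subsetneq V$, given the tables and $w_S$, the vector $y^s_{V\setminus S}$ has a density bounded by a constant independent of $s$.*

(iii) *With probability at least $1-\eta$ the following event $\mathcal E$ occurs: for all $s\ge s_0$, $x^*$ lies in the same level-$s$ cell as $y^s$, farther than $2^{-s}h_s$ from its boundary. On $\mathcal E$ we have $DF(x^*)=A$, so $F\in\mathcal N$.*

**Theorem 3.** *Let an algorithm have rate $R'>R>0$ on every game in $\mathcal N\cap\mathcal U$. Run it on the random game of Lemma 3 until tick $k_s=\lceil s^2/R\rceil$. For all large $s$, each player $i$ with $N_I(i)\ne\emptyset$ can form a list of at most $2s^3$ level-$s$ cells from its own random data and the information available to it. With probability at least $1-10N\eta$, the event $\mathcal E$ occurs and every such player's list contains the cell of $x^*_{N_I(i)}$.*

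**Proof.** Both statements are proved in Appendix B.

### 5.2. The optimal rate

We can now state the main result.

**Theorem 4.** *Under Assumptions 1–2,*
$$R^*(\mathcal N)=C.\tag{12}$$
*Moreover, let $\mathcal U$ be a nonempty open set of strongly monotone games with interior NE.*

(i) *If $\mathcal U$ contains the game $F^0(x)=x-\frac12\mathbf 1$, then $R^*(\mathcal N\cap\mathcal U)=C$.*

(ii) *In all cases, $C\le R^*(\mathcal N\cap\mathcal U)\le\bar C$.*

**Proof.** Theorem 2 gives all the lower bounds, and (12) then follows from (i). For the upper bounds, let an algorithm have rate $R'>R>0$ on $\mathcal N\cap\mathcal U$. With probability tending to one, every link carries at most $(c_{ij}+o(1))k_s$ bits by tick $k_s$. Call such activation sequences *typical*.

(i) Use the stated $F^0$ in (11), and put $n=s^2$. The first $n$ binary digits of $w_j/\delta$ form a uniform message $W_j$, independent of all the remaining randomness. Players holding these messages can therefore generate their own costs and simulate the algorithm up to tick $k_s$.

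On $\mathcal E$, every $\varphi_{l,u}$ equals 0 or 1 at $x^*$. Hence
$$w_j=x_j^*-\tfrac12-\sum_{s_0\le l<s}a_l\epsilon_l+O(a_s)$$
for some bits $\epsilon_l$. An interval of length $h_s=2^{-n}$ containing $x_j^*$ thus leaves $O(2^s)$ candidates for $W_j$. For large $s$, the list of Theorem 3 gives player $i$ at most $2^{2s}$ candidates for each $W_j$, $j\in N_I(i)$.

Each player $j$ now sends a $3s$-bit random linear hash of $W_j$ to everyone, along a directed spanning tree. This adds $O(s)=o(n)$ bits per link. The probability that any wrong candidate has the right hash is at most $N^22^{-s}$. So all players decode correctly except with probability $10N\eta+o(1)$.

By averaging, we can fix a typical activation sequence and all other randomness except the messages, while keeping an error probability of at most $10N\eta+o(1)$. The result is a code with $n_{ij}\le(1+o(1))c_{ij}n/R$. Since $\eta$ is arbitrary, $R\le C$.

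(ii) Take $\eta=1/(30N)$ and a set $S$ with $N_I(S)\ne\emptyset$. For large $s$, with probability at least $1/2$, the activation sequence is typical and the event of Theorem 3 occurs.

Condition on a typical sequence and on everything else except $w_{V\setminus S}$. The packets entering $S$ then determine the lists of all players in $S$. On the event of Theorem 3, the vector $y^s_{N_I(S)}$ therefore lies in a fixed family of at most $2^{(c(S)+o(1))k_s}(2s^3)^N$ cells. Lemma 3(ii) gives
$$\tfrac12\le2^{(c(S)+o(1))k_s}(2s^3)^N\cdot O\big(2^{-s^2|N_I(S)|}\big).$$
Letting $s\to\infty$ yields $R\le c(S)/|N_I(S)|$. ∎

Equation (12) is a worst-case statement. Its hard instances have a diagonal Jacobian at the NE. When $C=\bar C$, part (ii) shows that the same rate is optimal for the non-resonant games near every strongly monotone game with interior NE. When $C<\bar C$, we make no such local claim. The upper bounds use the full $C^1$ class and are not claimed for smoother subclasses.

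### 5.3. Loss of rate at a resonance

Let $N=3$ and $N_I(i)=\{i-1\}$, with indices modulo 3. Let $G_C$ consist of the three links $(i-1,i)$, each of capacity $c$. Direct transmission and (1) give $C=\bar C=c$. For $\beta\in(-1,2)$, let $\mathcal Q_\beta$ be the class of games
$$J_i(x)=\tfrac12x_i^2+\beta x_ix_{i-1}-w_ix_i,\qquad w\in\mathbb R^3,$$
that have an interior NE. The symmetric part of the Jacobian has eigenvalues $1+\beta$ and $1-\beta/2$, so these games are strongly monotone.

**Theorem 5.** *For almost every $\beta\in(-1,2)$, $R^*(\mathcal Q_\beta)\ge c$. However, $R^*(\mathcal Q_1)\le6c/7$.*

The proof runs the algorithm on a hexagon covering the triangle, a device known from Fischer, Lynch, and Merritt (1986). For $\beta=1$, the equilibrium equations on the hexagon are singular.

**Proof.** If $\beta$ is Diophantine, then $\mathcal Q_\beta\subset\mathcal N$ and Theorem 2 applies. Now let an algorithm have rate $R'>R>0$ on $\mathcal Q_1$.

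*Discretization.* Draw $x^*$ uniformly from $[\frac14,\frac34)^3$ and put $w_i=x_i^*+x_{i-1}^*$. For $q=\lceil2^{Rk}\rceil$, write
$$x_i^*=\tfrac14+\frac{u_i+o_i}{2q},\qquad u_i\in\{0,\dots,q-1\},\quad o_i\in[0,1).$$
With probability tending to one, $\|x(k)-x^*\|_\infty<1/(4q)$. For large $k$ we can fix the offsets $o_i$, the seed and a typical activation sequence so that this inequality holds for at least $q^3/2$ triples $u$. Call these triples *successful*.

We now have a deterministic protocol in which player $i$ has the input $\sigma_i=u_{i-1}+u_i$. The string $\Pi_i$ that it sends to player $i+1$ takes at most $L=2^{(c+o(1))k}$ values. On a successful triple, player $i$ recovers $u_i$ by rounding its action. Thus, on successful triples,
$$(\sigma_i,\Pi_{i-1})\ \text{ determines }\ (u_{i-1},u_i,\Pi_i).\tag{13}$$
The pair on the left takes at most $2qL$ values.

*A dense bipartite graph.* For each successful triple, join the left vertex $v=(u_1,\Pi_1)$ to the right vertex $y=(u_2,u_3,\Pi_2,\Pi_3)$. Distinct triples give distinct edges. By (13) with $i=3$, there are at most $2qL$ right vertices.

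Let $\alpha_v$ and $\alpha'_v$ count the values of $u_2$ and of $u_3$ that occur with $v$. By (13) with $i=2$ and $i=1$, both $\sum_v\alpha_v$ and $\sum_v\alpha'_v$ are at most $2qL$. Since $\deg v\le\alpha_v\alpha'_v$,
$$\sum_v\sqrt{\deg v}\le2qL .$$
Delete the left vertices with $\sqrt{\deg v}\le q^2/(8L)$. This removes at most $q^3/4$ edges and leaves at most $16L^2/q$ left vertices.

Consider ordered tuples $(v,y,v',y')$, repetitions allowed, in which both $v$ and $v'$ are adjacent to both $y$ and $y'$. By two applications of the Cauchy–Schwarz inequality, a bipartite graph with $e$ edges and parts of sizes $n_1,n_2$ has at least $e^4/(n_1n_2)^2$ such tuples. Here their number is at least
$$\frac{(q^3/4)^4}{(32L^3)^2}=\frac{q^{12}}{2^{18}L^6}.\tag{14}$$

*The hexagon.* Arrange two copies of each player on the directed ring $1,2,3,1',2',3'$. Each copy follows the rules and activation times of its original. A tuple assigns a value and an outgoing string to each of the six players. Give each player, as input, the sum of its value and its predecessor's value.

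Every player then maps its input and incoming string to its assigned outgoing string and value. For players $2$ and $3$ this follows from the edge $vy$. For $1'$ it follows from $v'y$, for $2'$ and $3'$ from $v'y'$, and for $1$ from $vy'$.

A packet depends only on the sender's input and on packets received earlier. By induction on the ticks, the six inputs determine all six strings, hence all six values and the tuple. But the inputs satisfy
$$\sigma_1+\sigma_3+\sigma_{2'}=\sigma_2+\sigma_{1'}+\sigma_{3'},$$
because both sides equal the sum of the six values. There are therefore at most $(2q)^5$ tuples. Comparison with (14) gives $q^7\le2^{23}L^6$. Letting $k\to\infty$ yields $7R\le6c$. ∎

## 6. Examples

*Networks without relays.* Suppose that, for each $j$, $G_C$ contains a directed tree rooted at $j$ whose other vertices are exactly the players affected by $j$. Let each link have capacity $c$ times the number of these trees that use it. One instance is $G_C=G_I$ with equal capacities.

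Forwarding along the trees gives $C\ge c$. The capacity entering player $i$ is $c|N_I(i)|$, so $\bar C\le c$. By Theorem 4, the optimal rate is $c$, both on $\mathcal N$ and on every class $\mathcal N\cap\mathcal U$. In the limit, player $i$ receives $|N_I(i)|$ bits per bit of accuracy, regardless of the size, diameter and spectral gap of the network.

*Trees.* Let $G_C$ be a tree with links in both directions, and let $G_I$ be arbitrary. Let $S_{ij}$ be the component containing $j$ after the edge $\{i,j\}$ is removed. Forwarding sends exactly $|N_I(S_{ij})|$ messages over $(i,j)$. Hence
$$C=\bar C=\min_{(i,j):\,N_I(S_{ij})\ne\emptyset}\frac{c_{ij}}{|N_I(S_{ij})|},$$
and this is again the optimal rate on $\mathcal N$ and on every $\mathcal N\cap\mathcal U$.

*A network where the cut bound is not attained.* Let $G_C$ be the directed ring with links $(i,i+1)$ of capacity $c$, and let $N_I(i)=\{i+1\}$. A proper subset $S$ made of $m$ arcs has $c(S)=mc$ and $|N_I(S)|=m$. So $\bar C=c$.

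When a code succeeds, $W_1$ and the string entering player 1 determine $W_2$ and the string entering player 2. Continuing around the ring, they determine all the messages. A code with error probability below $1/2$ must therefore send at least $(N-1)n$ bits into player 1. Forwarding attains this load on every link. Thus $R^*(\mathcal N)=C=c/(N-1)$, a factor $N-1$ below the cut bound.

## 7. Conclusions

For non-resonant $C^1$ games with scalar actions, the best guaranteed exponent of NE seeking over a strongly connected gossip network equals the capacity for announcing one message along the interference graph. In the worst case, players must learn the actions that affect them. Asymptotically, no further communication is needed to compute those actions. At a resonance the guaranteed rate can be strictly smaller, even for well-conditioned quadratic games. It remains open to determine exactly which Jacobians cause a loss, to find the optimal rate near a given game when $C<\bar C$, and to approach capacity with short blocks.

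## Appendix A

**Proof of Lemma 2.** *Rounds.* In a round, every link carries one string of prescribed length, known to its sender at the start of the round. An idle sender transmits zeros. Each string begins a new packet and is preceded by a 1. Strings are queued in order, and receivers buffer what arrives. A player starts its next round once it has received all strings of the current one. No global clock is needed.

Let the string on $(i,j)$ in round $l$ have length $m_{ij}$. Put $T_0=0$. Let $T_l$ be the first tick by which every link has been active at least $\lceil(m_{ij}+1)/b_{ij}\rceil$ times since $T_{l-1}$. By induction, all strings of round $l$ arrive by $T_l$. The increments $T_l-T_{l-1}$ are independent, and their laws depend only on the lengths. The duration of a procedure is defined as the sum of the increments of its rounds.

Suppose $m_{ij}\le c_{ij}t$ on all links, with $t\ge1$. The waiting time of each link is a sum of independent geometric variables, with mean at most $t+O(1)$ and standard deviation $O(\sqrt t)$. Therefore
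$$\mathbb E[T_l-T_{l-1}]\le t+O(\sqrt t).\tag{15}$$

(i) Flood the strings for $N-1$ rounds, with at most $Nn$ bits per link in each round, and apply (15).

(ii) Choose $R_1\in(R,C)$. Let $H_2$ be the binary entropy function. Choose $\eta_0\in(0,1/8)$ so small that $\epsilon_0=4\eta_0+H_2(4\eta_0)$ satisfies $(1-\epsilon_0)R_1>R$. By Definition 2, there is a code with message length $n_0$, error probability at most $\eta_0$ and $n_{ij}\le c_{ij}n_0/R_1$. Let $T$ be its total number of transmissions.

Let $\nu$ be the least integer with $(1-\epsilon_0)n_0\nu^2\ge n$. Consider words of $\nu^2$ symbols from $\{0,1\}^{n_0}$. A Hamming ball of radius $4\eta_0\nu^2$ contains at most $2^{\epsilon_0n_0\nu^2}$ words. A greedy choice therefore gives $2^n$ words at mutual distance greater than $4\eta_0\nu^2$.

Each player encodes its string as such a word and adds a shared uniform mask to every symbol. The players run $\nu^2$ copies of the code, one per symbol, and remove the masks. The copies have independent uniform inputs. With probability tending to one, at most $2\eta_0\nu^2$ of them err, and then nearest-neighbor decoding recovers every required string.

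Split the copies into $\nu$ batches of size $\nu$. Batch $a$ performs its $l$th transmission in round $a+l-1$. There are $\nu+T-1$ rounds, and link $(i,j)$ carries at most $\nu n_{ij}$ bits in each. By (15), the mean duration is at most
$$(1+o(1))\frac{\nu^2n_0}{R_1}=(1+o(1))\frac{n}{(1-\epsilon_0)R_1}.$$
This is at most $n/R$ for large $n$. ∎

## Appendix B

**Proof of Lemma 3.** (i) The functions of one level have disjoint supports, so level $s$ of (11) has $C^1$ norm $O(2^{-s})$. Thus $F$ and all $F^{<s}$ are within $O(\delta+2^{-s_0})$ of $F^0$. For small $\delta$ and large $s_0$, they lie in $\mathcal U$ and are $\mu$-strongly monotone and $L$-Lipschitz, with $\mu$ and $L$ depending only on $F^0$. By strong monotonicity, their equilibria are within $O(\delta+2^{-s_0})$ of $x^0$, inside the region where $F^0$ is affine.

(ii) Fix the tables. Let $y,y'$ be the zeros of $F^{<s}$ for shifts $w,w'$ with $w_S=w'_S$. Then
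$$\frac{\mu}{L^2}\|w-w'\|^2\le\mu\|y-y'\|^2\le(w-w')^T(y-y')\le\|w-w'\|\,\|y_{V\setminus S}-y'_{V\setminus S}\|.$$
So $w_{V\setminus S}$ is an $L^2/\mu$-Lipschitz function of $y^s_{V\setminus S}$. The density of the latter is therefore at most $(L^2/(\mu\delta))^{|V\setminus S|}$.

(iii) By (ii) with $S=\emptyset$, the probability that $y^s$ lies within $2^{1-s}h_s$ of a level-$s$ cell boundary is $O(2^{-s})$. The constant does not depend on $s_0$, so the sum over $s\ge s_0$ is at most $\eta$ for large $s_0$. Strong monotonicity gives $\|x^*-y^s\|=O(a_s)$, which is less than $2^{-s}h_s$ for large $s_0$. Hence $\Pr(\mathcal E)\ge1-\eta$. On $\mathcal E$, each level of (11) is constant near $x^*$. Termwise differentiation gives $DF(x^*)=A$. ∎

**Proof of Theorem 3.** We show that convergence reveals one entry of player $i$'s table, at a position that depends on the other players' data. The rest is an argument of the kind used for indexing problems in asymmetric communication complexity (Miltersen, Nisan, Safra, & Wigderson, 1998).

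On $\mathcal E$ the game belongs to $\mathcal N\cap\mathcal U$. Since $R'>R$ and $a_s=2^{-s^2-2s}$, for all large $s$ we have
$$\Pr\big(\mathcal E\text{ and }\|x(k_s)-x^*\|\le a_s/s\big)\ge1-2\eta.\tag{16}$$
Fix $i$, write $\xi=\xi_{i,s}$, and let $U$ be the level-$s$ cell of $y^s_{N_I(i)}$. Obtain $\hat x$ from $x(k_s)$ by rounding its $i$th coordinate down to a multiple of $a_s/s$.

On the event in (16), we use $F_i(x^*)=0$, the estimate $\sum_{l>s}a_l=o(a_s)$ and the Lipschitz bound to obtain
$$F_i^{<s}(\hat x)=a_s\big(\xi(U)+o(1)\big).$$
Let $G=1$ if $F_i^{<s}(\hat x)>a_s/2$, and $G=0$ otherwise. For large $s$,
$$\Pr(G\ne\xi(U))\le2\eta.\tag{17}$$

Let $Z$ consist of the seed, the activation sequence, $w_i$ and player $i$'s tables at levels other than $s$. Let $Z'$ consist of the shifts and tables of the other players. Then $\xi$, $Z$ and $Z'$ are independent, and $U$ is a function of $(Z,Z')$.

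Let $\Pi$ consist of all packets sent or received by $i$ up to tick $k_s$, followed by $\hat x_i$ and then $G$. It has $O(s^2)$ bits. For fixed $Z$, it is the transcript of a deterministic protocol between a party holding $\xi$ and a party holding $Z'$. The second party can compute $G$, because it knows $F_i^{<s}$ and the other players' actions and has received $\hat x_i$. The inputs that produce a given transcript form a product set. Hence $\xi$ and $U$ are independent given $(Z,\Pi)$.

Define
$$\Lambda=\{u:\Pr(\xi(u)=G\mid Z,\Pi)\ge3/4\}.$$
Conditional independence gives $\Pr(G\ne\xi(U))\ge\frac14\Pr(U\notin\Lambda)$. By (17), $\Pr(U\notin\Lambda)\le8\eta$. Since $1-H_2(1/4)>1/6$, subadditivity of entropy gives
$$\frac{\mathbb E|\Lambda|}{6}\le\sum_u\big(1-H(\xi(u)\mid Z,\Pi)\big)\le I(\xi;\Pi\mid Z)=O(s^2).$$
By Markov's inequality, $\Pr(|\Lambda|>s^3)\le\eta$ for large $s$.

Player $i$ knows $Z$ and all of $\Pi$ except $G$. It computes $\Lambda$ for each possible value of $G$, discards any version with more than $s^3$ elements, and takes the union. This list has at most $2s^3$ cells and misses $U$ with probability at most $9\eta$. On $\mathcal E$, $U$ is the cell of $x^*_{N_I(i)}$. A union bound over the players and the complement of $\mathcal E$ completes the proof. ∎
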